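# Error bounds for sampled PageRank by first and second moments

Claude

*Autonomous unpublished manuscript*

**Abstract** PageRank can be approximated by replacing the hyperlink matrix with a random sample of its entries, drawn once (direct sampling) or at every iteration (adaptive sampling). Liu, Li and Cheng stated error bounds for both methods and derived them from a deep estimate for the norm of a random matrix. We give a short proof of these bounds from Markov's inequality and one scalar Chernoff bound, with a smaller constant and for all iterations at once. The proof also avoids an inequality in the original argument that is false. For adaptive sampling it covers every schedule of sample rates. For direct sampling it covers every fixed rate and a polynomial range of vanishing rates, and an example shows that a restriction of this kind is necessary. A separate elementary argument extends the bounds from sparse to dense graphs.

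**Keywords** PageRank · Element-wise sampling · Matrix power · Second moment

## 1 Introduction

PageRank ranks the nodes of a graph by the stationary distribution of a random walk with restarts. It is a weighted sum of powers of the hyperlink matrix $P$, applied to a starting vector. Liu, Li and Cheng [10] proposed to speed up its computation by sampling the entries of $P$.

Suppose the graph has $n$ pages and $N$ links. Let $\tilde P_t$ be the sample used at iteration $t$, with nominal size $N/\alpha_t^2$. The main theorem of [10], its Theorem 5, bounds the PageRank error by a weighted sum of the inequalities

$$\|\tilde P_1\cdots\tilde P_k-P^k\|_2\le \eta\,\|P\|_F^k\,(\alpha_1+\cdots+\alpha_k), \tag{1}$$

where $\eta\approx2\sqrt{2n/N}$ is a constant because the graph is sparse. These inequalities, which are meant to hold with high probability (w.h.p.), contain all of the difficulty.

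The argument in [10] first obtains the case $k=1$ from a theorem of Achlioptas and McSherry [1], which rests on the trace method and Talagrand's concentration inequality. It then telescopes the product, using the claim that $\|\tilde P_t\|_2\le\|P\|_F$ w.h.p. That claim is false (Example 1).

We use a fact that this argument ignores: the rows of $P$ are nonnegative and sum to at most one. It has three consequences.

1. For $k=1$, the Gram matrix of the error is nearly diagonal.
2. For $k=2$, the Frobenius norm of the product is already small enough.
3. For $k\ge3$, the sum of all entries is small enough if the samples are independent. If they are equal, the case $k=2$ suffices.

The resulting proof occupies Section 7.1 and uses no random matrix theory. It gives (1) for any $\eta=(1+\varepsilon)\sqrt{n/N}$ with fixed $\varepsilon>0$.

One qualification is unavoidable. The statements in [10] put no upper limit on the parameters $\alpha_t$. For adaptive sampling we need none. For direct sampling the unrestricted statement is false (Example 2), and we prove it for $\alpha=o(n^{1/10})$.

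Section 2 reviews earlier work. Section 3 defines the sampling methods and states two basic estimates. Section 4 states the error bounds, with Theorems 3–5 numbered as in [10]. Section 5 gives the counterexamples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related work

### 2.1 Element-wise sampling of a matrix

The sampling rule studied here is a variant of that of Achlioptas and McSherry [1]. Gittens and Tropp [6] analyze such rules through a theorem of Latała, with an unspecified constant. Drineas and Zouzias [4] analyze a related rule through the matrix Bernstein inequality, which would cost a factor $\sqrt{\log n}$ in (1). Huang et al. [8] give general concentration bounds for products of independent random matrices.

Our treatment of one sample borrows a simpler, well-known device: compute the expected squared Frobenius norm of the error in a Gram matrix. It is used for approximate matrix multiplication by Drineas, Kannan and Mahoney [3], and for sparse subspace embeddings by Nelson and Nguyễn [11].

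### 2.2 Counting closed walks

The classical bound on the norm of a random matrix is due to Füredi and Komlós [5] and was sharpened by Vu [12]. Both proofs encode closed walks by words. Bandeira and van Handel [2] replace the encoding by a comparison with a Gaussian matrix.

We count walks only in the supplement on dense graphs. Lemma 6 is an estimate of the Füredi–Komlós–Vu type and follows their strategy, with step-by-step weights as in, for example, [9]. We shorten the decoding by recording the last departure from each vertex. We claim no novelty for the estimate itself.

## 3 Sampling methods and basic estimates

### 3.1 Sampling the hyperlink matrix

Let $d_i$ be the out-degree of page $i$. The hyperlink matrix has $P_{ij}=1/d_i$ if $i$ links to $j$, and $P_{ij}=0$ otherwise. Self-links are allowed. Write $F=\|P\|_F$.

Given $\alpha\ge1$ and $0<\theta\le1$, put

$$s=N/\alpha^2,\qquad \delta=F/\sqrt s,\qquad b=\delta/\theta .$$

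A *sample with parameter $\alpha$* is the matrix $\tilde P$ defined by Eq. (3) of [10]. Each nonzero entry is kept independently with probability

$$p_{ij}=\begin{cases}\min\{1,\,P_{ij}^2/\delta^2\}&\text{if }P_{ij}>\theta\delta,\\[2pt] P_{ij}/(\theta\delta)&\text{otherwise.}\end{cases}$$

A kept entry becomes $P_{ij}/p_{ij}$, and all other entries are zero. Thus $X=\tilde P-P$ has independent centered entries.

If $0<p_{ij}<1$, the kept value is $\delta^2/P_{ij}$ in the first case and $\theta\delta$ in the second. In both cases

$$P_{ij}/p_{ij}\le\min\{b,\ \delta^2/P_{ij}\}. \tag{2}$$

The variance $\sigma_{ij}^2=\mathbb E X_{ij}^2$ is at most $P_{ij}$ times the kept value, and it vanishes if $p_{ij}=1$. Hence

$$|X_{ij}|\le b,\qquad \sigma_{ij}^2\le\delta^2,\qquad r_i:=\sum_j\sigma_{ij}^2\le b,\qquad \sum_i r_i\le N\delta^2 . \tag{3}$$

The third inequality uses $\sum_jP_{ij}\le1$.

**Setting.** In [10] the matrix $P$ describes a Markov chain, the average degree is bounded, and $\theta=(8\log n)^2/\sqrt n$. We allow somewhat more. Fix constants $\beta,d,\varepsilon>0$. Except in Sections 4.4, 5 and 7.2, we assume that at least $\beta n$ pages have an out-link and that

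$$N\le dn,\qquad \frac{\log n}{\sqrt n}\le\theta\le1,\qquad \eta=(1+\varepsilon)\sqrt{n/N}.$$

The constant of [10] corresponds to $1+\varepsilon=2\sqrt2$. Throughout, $n$ is large, and implied constants depend only on $\beta,d,\varepsilon$.

Since $F^2=\sum_{d_i>0}1/d_i$, we have $F^2\le\min\{n,N\}$, and the Cauchy–Schwarz inequality gives $F^2\ge(\beta n)^2/N$. Therefore

$$F^2=\Theta(n),\qquad \eta=\Theta(1),\qquad \beta/d\le\delta\le\alpha,\qquad N\delta^2\le\alpha^2n,\qquad b\le\alpha\sqrt n. \tag{4}$$

Our first estimate concerns one sample.

**Theorem 1** *A sample with parameter $\alpha$ satisfies $\|\tilde P-P\|_2\le\eta\alpha F$ with probability $1-O(n^{-1/2})$.*

The second estimate concerns two factors. For fixed $\alpha$, their product has norm of order at most $n^{3/4}$, far below $F^2$.

**Lemma 2** *(a) Independent samples $\tilde P_1,\tilde P_2$ with parameters at most $\alpha$ satisfy $\mathbb E\|\tilde P_1\tilde P_2\|_F^2\le4\alpha^3n^{3/2}$.*

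*(b) A sample with parameter $\alpha$ satisfies $\mathbb E\|\tilde P^2\|_F^2=O(\alpha^5n^{3/2})$.*

### 3.2 The two approximations of PageRank

In *direct sampling* (DSPI), every $\tilde P_t$ is the same sample $\tilde P$, and $\alpha_t=\alpha$. In *adaptive sampling* (ASPI), the $\tilde P_t$ are independent samples with prescribed parameters $\alpha_t\ge1$. In both cases write

$$B_k=\tilde P_1\cdots\tilde P_k,\qquad B_0=I,\qquad S_k=\alpha_1+\cdots+\alpha_k .$$

For a damping factor $0<c<1$, a starting vector $v$ and $K$ iterations, the analysis in [10, Section 4] compares the series

$$\pi_K=(1-c)\sum_{k=0}^Kc^kP^kv\qquad\text{and}\qquad\tilde\pi_K=(1-c)\sum_{k=0}^Kc^kB_kv .$$

We do the same. None of our proofs depends on the order of the factors, so the bounds also hold under the convention in which all matrices are transposed.

## 4 Theoretical analysis of the sampling error

### 4.1 Matrix powers under direct sampling

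**Theorem 3** *With probability $1-O(\alpha^5/\sqrt n)$, direct sampling satisfies*

$$\|\tilde P^k-P^k\|_2\le k\eta\alpha F^k\qquad\text{for all }k\ge1 .$$

### 4.2 Matrix powers under adaptive sampling

**Theorem 4** *For any parameters $\alpha_1,\alpha_2,\ldots\ge1$, with probability $1-O(n^{-1/4})$, adaptive sampling satisfies*

$$\|B_k-P^k\|_2\le\eta F^kS_k\qquad\text{for all }k\ge1 .$$

*For the schedule $\alpha_t=a^t$ with $a>1$, the right side equals $\eta F^k\,a(1-a^k)/(1-a)$.*

### 4.3 Error of the PageRank approximation

Summing over $k$ gives the main theorem.

**Theorem 5** *With probability $1-O(\alpha^5/\sqrt n)$ for DSPI, and $1-O(n^{-1/4})$ for ASPI, the following holds for all $K$, $c$ and $v\ne0$:*

$$\frac{\|\tilde\pi_K-\pi_K\|_2}{(1-c)\|v\|_2}\le\sum_{k=1}^Kc^k\|B_k-P^k\|_2\le\eta\sum_{k=1}^Kc^kF^kS_k=\eta\sum_{t=1}^K\alpha_t\sum_{k=t}^Kc^kF^k . \tag{5}$$

*For DSPI, $\alpha_t=\alpha$ and $S_k=k\alpha$.*

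Since one event serves for every $K$, the number of iterations may depend on the samples. In [10] the factor $\eta$ is absorbed into the words "proportional to". Here it can be omitted outright once the average degree is at least $(1+\varepsilon)^2$.

### 4.4 Supplement on dense graphs

Theorems 1–5 do not depend on this subsection. We include it because the estimate of [1] does not itself require sparsity, so one may ask for (5) at every density.

**Lemma 6** *Let $X$ be an $n\times n$ matrix with independent centered entries satisfying $\mathbb EX_{ij}^2\le\delta^2$ and $|X_{ij}|\le b$. For every integer $m\ge1$,*

$$\mathbb E\|X\|_2^{2m}\le n\,(2\delta\sqrt n+4mb)^{2m}.$$

**Theorem 7** *Let $P$ be any nonnegative $n\times n$ matrix with $N\ge200S_K^2\,n$ nonzero entries. Take $\theta=(8\log n)^2/\sqrt n$ and $\eta=2\sqrt{2n/N}$. For both methods, with probability $1-e^{-\Omega(\log^2n)}$, inequality (1) holds for all $k\le K$, and hence so does (5).*

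Now fix $K$ and $\alpha_1,\ldots,\alpha_K$, and take $d=200S_K^2$. Theorem 5 covers $N\le dn$ and Theorem 7 covers the rest. So for fixed parameters, (5) holds w.h.p. with the constants of [10], at every density, for all graphs in which at least $\beta n$ pages have an out-link.

## 5 Counterexamples

In this section $\theta=(8\log n)^2/\sqrt n$, $\eta=2\sqrt{2n/N}$ and $n\to\infty$.

**Example 1 (a sample can have norm larger than $F$).** Let every page link to page 1 only, and take $\alpha=\sqrt2$. Then $N=F^2=n$. Each link is kept with probability $1/2$ and receives the value 2. So w.h.p. $\|\tilde P\|_2^2=(2+o(1))F^2$, which contradicts Eq. (6) of [10].

**Example 2 (direct sampling needs a limit on $\alpha$).** Let $P=I$ and $\alpha=n^{2/5}$. Each diagonal entry is kept with probability $n^{-4/5}$ and receives the value $n^{4/5}$. W.h.p. some entry is kept, and then $\|\tilde P^2-P^2\|_2=n^{8/5}-1$. The right sides of (1) for $k=2$ and of (5) for $K=2$ are $O(n^{7/5})$. Thus Theorem 3 of [10] and the DSPI half of its Theorem 5 fail for this $\alpha$, even up to a constant factor.

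**Example 3 (the bound is not valid for arbitrary sparse matrices).** Let $P_{1j}=P_{j1}=1/n$ for $j\ge2$, with zeros elsewhere, and take $\alpha_1=\alpha_2=10$. Entries are kept with probability $1/100$ and receive the value $100/n$. For either method, the block of $B_2$ on the indices $2,\ldots,n$ is a sampled column times a sampled row. W.h.p. it has norm $(100+o(1))/n$. The same block of $P^2$ has norm below $1/n$, while the right side of (1) is $(80+o(1))/n$. So any proof of (1) must use some property of hyperlink matrices.

## 6 Conclusion

On sparse graphs, the error bounds of Liu, Li and Cheng follow from row sums, first and second moments, and a scalar Chernoff bound. The proof also shows that the bounds are generous: $F^k$ grows like a power $n^{k/2}$, whereas $\|P^k\|_2\le\sqrt n$. They should therefore not be read as an explanation of the accuracy observed in [10]. We have not determined the exact range of $\alpha$ in which the bound for direct sampling holds.

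## 7 Appendix

### 7.1 Proof of the main theorem

We use the Chernoff bound in the following standard form (see [7]). If $Y$ is a sum of independent variables with values in $[0,M]$ and $\mathbb EY\le\mu$, then

$$\Pr[Y>(1+\varepsilon)\mu]\le\exp\left(-\frac{\varepsilon^2\mu}{(2+\varepsilon)M}\right).$$

*Proof of Theorem 1* Write $X^TX=D+H$, where $D$ is the diagonal part.

Each $D_{jj}=\sum_iX_{ij}^2$ is a sum of independent variables in $[0,b^2]$ and has mean at most $n\delta^2$. We have $n\delta^2/b^2=n\theta^2\ge\log^2n$. So $\|D\|_2\le(1+\varepsilon)n\delta^2$, except with probability $ne^{-\Omega(\log^2n)}$.

For $j\ne l$, the terms of $H_{jl}=\sum_iX_{ij}X_{il}$ are independent and centered. By (3),

$$\mathbb E\|H\|_F^2=\sum_i\sum_{j\ne l}\sigma_{ij}^2\sigma_{il}^2\le\sum_ir_i^2\le bN\delta^2 .$$

By Markov's inequality, $\|H\|_F\le\varepsilon n\delta^2$, except with probability at most $N/(\varepsilon^2n^2\theta\delta)=O(n^{-1/2})$.

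When both bounds hold, $\|X\|_2^2\le(1+2\varepsilon)n\delta^2\le(\eta\alpha F)^2$. □

*Proof of Lemma 2* By (3), the sum of row $i$ of a sample has second moment at most $1+r_i$. The entries are nonnegative, so every row $y$ satisfies $\mathbb E\|y\|_2^2\le1+b\le2\alpha\sqrt n$.

(a) Row $i$ of the product is $\sum_jx_jy_j$, where the $x_j\ge0$ are the entries of row $i$ of the first factor and the $y_j$ are the rows of the second. By independence and the Cauchy–Schwarz inequality,

$$\mathbb E\Big\|\sum_jx_jy_j\Big\|_2^2=\sum_{j,l}\mathbb E[x_jx_l]\;\mathbb E\langle y_j,y_l\rangle\le2\alpha\sqrt n\;\mathbb E\Big(\sum_jx_j\Big)^2\le2\alpha\sqrt n\,(1+r_i). \tag{6}$$

Sum over $i$ and use $\sum_i(1+r_i)\le2\alpha^2n$.

(b) Different rows of $\tilde P$ are independent, so (6) still holds for the sum over $j\ne i$. If $i$ links to itself, there is one more term, $zy_i$, where $z=\tilde P_{ii}$. We have $\mathbb Ez=1/d_i$, and (2) gives $z\le1+b$ and $z\le\alpha^2d_i$. The other entries of $y_i$ are independent of $z$, so

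$$\mathbb E\|zy_i\|_2^2\le\mathbb Ez^4+(1+b)\,\mathbb Ez^2\le(1+b)(\mathbb Ez^3+\mathbb Ez^2)\le2(1+b)\alpha^4d_i .$$

These terms sum to at most $4\alpha^5N\sqrt n$. The claim follows from $\|u+w\|_2^2\le2\|u\|_2^2+2\|w\|_2^2$. □

*Proof of Theorem 3* Let $\kappa=\eta/(2+\eta)$, so that $\kappa<1$ and $\kappa=\Theta(1)$. By Theorem 1, Lemma 2(b) and Markov's inequality, with probability $1-O(\alpha^5/\sqrt n)$ we have

$$\|\tilde P-P\|_2\le\eta\alpha F\qquad\text{and}\qquad\|\tilde P^2\|_2\le\kappa F^2 .$$

The first bound is the case $k=1$, and it gives $\|\tilde P\|_2\le(1+\eta\alpha)F$.

For $k\ge2$, grouping the factors in pairs gives $\|\tilde P^k\|_2\le\kappa(1+\eta\alpha)F^k$. The rows of $P^k$ are nonnegative and sum to at most one, so $\|P^k\|_2\le\sqrt n\le\kappa F^k$ for large $n$. Hence

$$\|\tilde P^k-P^k\|_2\le\kappa(2+\eta\alpha)F^k\le\eta\alpha F^k. \qquad\square$$

*Proof of Theorem 4* Let $f_k$ be the probability that the bound fails at $k$. Theorem 1 gives $f_1=O(n^{-1/2})$.

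The matrix $B_k$ is nonnegative and has mean $P^k$, whose entries sum to at most $n$. The spectral norm is at most the sum of the absolute values of the entries, so $\mathbb E\|B_k-P^k\|_2\le2n$. Therefore

$$f_k\le\frac{2n}{\eta F^kS_k}.$$

By (4), this gives $\sum_{k\ge3}f_k=O(n^{-1/2})$ and $f_2=O(1/S_2)$.

Lemma 2(a) gives $\mathbb E\|B_2-P^2\|_F^2\le\mathbb E\|B_2\|_F^2\le4S_2^3n^{3/2}$, so also $f_2=O(S_2/\sqrt n)$. Multiplying the two bounds on $f_2$ yields $f_2=O(n^{-1/4})$. □

*Proof of Theorem 5* The first inequality in (5) is the triangle inequality. The second is Theorem 3 or Theorem 4. The equality exchanges the sums over $k$ and $t$. □

### 7.2 Proofs for the supplement

*Proof of Lemma 6* We have $\|X\|_2^{2m}\le\operatorname{tr}(XX^T)^m$. Expand the trace as a sum over closed walks of length $2m$ in the complete bipartite graph of rows and columns. Each walk starts at a row, called its root. Only walks that use each of their edges at least twice can have nonzero expectation, and we consider only these.

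The *shape* of a walk is obtained by numbering its rows in order of appearance, and likewise its columns. These numbers are at most $m$. A shape with $q$ non-root vertices belongs to at most $n^{q+1}$ walks, and each of them has at least $q$ distinct edges. So the shape contributes at most

$$n^{q+1}\delta^{2q}b^{2m-2q}=n\,(\delta\sqrt n)^{2q}\,b^{2m-2q}. \tag{7}$$

Encode a shape by one letter per step.

- Write A for the first arrival at a non-root vertex.
- Write Z for the last departure from a non-root vertex.
- For any other step, write the number of its destination, and mark each non-root end of its edge whose last departure is along this edge. There are at most $4m$ such letters.

An A-step is the first use of its edge, and a Z-step is the last use of its edge. So no step is of both kinds, and there are exactly $q$ of each.

The word determines the shape. Reading from left to right, only the destination of a Z-step is in question. Suppose that it leaves $u$ along the edge $e$. If an earlier letter marked $u$, that letter identifies $e$. Otherwise every earlier use of $e$ was an A-step, so $e$ has been used exactly once. No other edge at $u$ has been used exactly once, because the walk never returns to $u$ to use it again. So $e$ is identified in this case too.

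Give A and Z the weight $\delta\sqrt n$, and give every other letter the weight $b$. Then (7) is $n$ times the product of the weights in the word. The sum of these products over all words of length $2m$ is at most $(2\delta\sqrt n+4mb)^{2m}$. □

*Proof of Theorem 7* The first two bounds in (3) hold for any nonnegative $P$. Take $m=\lfloor4\log^2n\rfloor$, so that $4mb\le\delta\sqrt n/4$. By Lemma 6 and Markov's inequality, a sample satisfies

$$\|X\|_2\le2.5\,\delta\sqrt n\le0.9\,\eta\alpha F,$$

except with probability at most $n(0.9)^{2m}$. There are at most $K\le S_K\le\sqrt n$ samples, so this holds for all of them with the stated probability.

Now expand $B_k=(P+X_1)\cdots(P+X_k)$, where $X_t=\tilde P_t-P$. Since $\|P\|_2\le F$,

$$\|B_k-P^k\|_2\le F^k\Big(\prod_{t\le k}(1+0.9\,\eta\alpha_t)-1\Big)\le F^k\big(e^{0.9\,\eta S_k}-1\big)\le\eta F^kS_k .$$

The last step holds because $\eta S_k\le1/5$ and $e^{0.9x}-1\le x$ on $[0,1/5]$. Inequality (5) follows as in the proof of Theorem 5. □
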